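# Regret Bounds for Reinforcement Learning from Secret Ballots

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning from multi-source preferences, the same $M$ sources label one trajectory comparison in each of $K$ episodes. Each source has its own reward and deviates from the truth by at most $\omega$ in total. The existing algorithm for this model uses only the *tally*, the number of positive labels. We ask what is lost by not knowing who cast each vote.

For Bradley–Terry sources and finitely many actions, we characterize the minimax regret of learning from tallies. Suppose there are two candidate actions, the sources' rewards average to the true reward, $M\le K$, and $\varepsilon=\omega/K$ is polynomially small. Then the minimax regret is
$$\tilde\Theta\Big(\sqrt{K/M}+\max_{2\le j\le M}\min\big\{K\varepsilon^j,\sqrt{KM^{j-2}}\big\}\Big).$$
Adding sources can therefore increase the regret polynomially. For constant $\varepsilon$, the regret is of order $\sqrt K$ with two sources and linear with $K^{0.01}$ sources.

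If labels carry the names of their sources, the regret on the same instances is $\tilde O(\sqrt{K/M})$ for every $\omega$. This guarantee extends to general function approximation and unknown transitions. There the imperfection term is at most $2\omega$, with no dimension factor and no knowledge of $\omega$. We also determine the rates for pseudonyms that expire after a fixed number of episodes.

## 1 Introduction

Preference labels are often collected from a standing panel of annotators or reward models and stored as vote counts. This is convenient and protects the annotators. It also loses nothing if all of them share one reward.

Shi, Liang, Shroff and Swami (2026) study panels whose members do not share a reward. Source $m$ judges trajectories by its own reward $R^m$, subject to a cumulative imperfection budget $\omega$. They give a regret bound of order $\sqrt{K/M}+\omega$, with complexity factors on both terms, and a lower bound of order $\max\{\sqrt{K/M},\omega\}$. Their algorithm sees the labels only through their average. Their hard instance gives every source the same bias.

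A common reason to use a panel, however, is that its members have different biases which offset one another. Such a panel can have a large $\omega$ although its average reward is exactly right. This raises a question that the worst-case bound does not address:

> When the sources' errors cancel, can the learner benefit, and is the tally enough?

The tally does identify the average reward, since the law of a sum of independent Bernoulli variables determines their parameters up to order. The issue is the rate. Our contributions are as follows.

- **The minimax regret of tallies.** We prove lower and upper bounds for all $K$, $M$, $\omega$ and numbers of actions (Theorems 1 and 3). They agree up to a logarithm and constant rescalings of $\varepsilon$ and $M$.
- **More sources can hurt.** Even if the errors cancel exactly, the gain from $M$ disappears at $\omega=K^{3/4}$ and becomes a loss beyond $\omega=K^{5/6}$. For constant $\varepsilon$ and large $K$, the coefficient of $\sqrt K$ is exponential in $M$ (Proposition 2).
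- **Signed labels remove the loss.** An algorithm that knows who gave each label keeps the $1/\sqrt M$ gain and pays only twice the imperfection of the average reward (Theorem 4).
- **Expiring pseudonyms.** If labels can be linked for $w$ episodes, the factor $\varepsilon^j$ above becomes $\varepsilon^{w(j-1)+1}$ (Theorem 5).

Section 3 sets up the model, Section 4 describes the algorithms, and Section 5 states the results. The appendices contain the proofs.

## 2 Related Work

**Imperfect and corrupted feedback.** Shi et al. (2026) build on uncertainty-weighted regression (He et al., 2022; Ye et al., 2023). In $d$-dimensional linear bandits, a budget $\omega$ costs $d\omega$ against adaptive corruption and $\sqrt d\,\omega$ under fixed misspecification. Both factors are necessary (Lattimore et al., 2020; Liu et al., 2024). Theorem 4 avoids them under an additional assumption: each source, and the average reward, can be described by the model class.

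**Heterogeneous annotators.** Single anonymous labels from a population do not identify its average reward (Siththaranjan et al., 2024; Shirali et al., 2025). Shirali et al. note that unanimous votes of a full panel do identify it, a fact we use. They also propose averaging personalized reward models. Aiyer and Shao (2026) study how many repeated comparisons per sampled user are needed to rank by average utility, using moment matching for lower bounds. Ge et al. (2026) recover population moments from few queries per voter. In our setting the panel is fixed and the target is identifiable. The obstruction is statistical and grows with the panel.

**Sums and shuffles of independent variables.** Poisson binomial laws with matching low-order moments are close (Roos, 2000; Daskalakis and Papadimitriou, 2015). The nearest precursor of our lower bound is Proposition 14 of Diakonikolas, Kane and Stewart (2016). It uses Chebyshev nodes to show that recovering all the parameters takes exponentially many samples. We borrow those nodes, and the expansion of a log-transform in power sums, from that paper. Han and Niles-Weed (2024) use orthogonal expansions to compare shuffled samples with independent ones. What we add is the sharp dependence on $M$ at each moment order. To our knowledge, the resulting regret rates are new.

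**Other tools.** Our relabeling step is the working response of iteratively reweighted least squares (Nelder and Wedderburn, 1972), used in the spirit of averaging local estimators (Zhang et al., 2013). We also use the eluder argument of Russo and Van Roy (2013) and optimistic maximum likelihood (Liu et al., 2022). The versions we need are proved below.

## 3 Problem Formulation

We use the episodic model of Shi et al. with the Bradley–Terry link $\sigma(t)=1/(1+e^{-t})$, and write $\ell=\sigma^{-1}$. There are $K\ge2$ episodes of horizon $H$.

In episode $k$, the learner's policy $\pi_k$ and a known reference policy $\pi_0$ are run independently under the kernel $P^*$. This produces a pair $x_k=(\tau_k,\tau_{k,0})$. Let $\mathcal X$ be the set of pairs that can arise under the candidate kernels.

### 3.1 Sources and Ballots

For $x=(\tau,\tau_0)$, put
$$g^m(x)=R^m(\tau)-R^m(\tau_0),\qquad \bar g=\frac1M\sum_m g^m,\qquad p^*(x)=\sigma\big(R^*(\tau)-R^*(\tau_0)\big).$$
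Given the past and $x_k$, the labels $f_k^m\sim\mathrm{Ber}(\sigma(g^m(x_k)))$ are independent. We assume $|g^m|\le B$ for a fixed $B\ge3$ and set $b=\sigma(-B)$. Constants $c,C>0$ depend only on $B$ unless stated otherwise.

The rewards $R^m$ are fixed, and the budget $\omega\le K$ must hold along every sequence of pairs. It is therefore equivalent to
$$\sup_{x\in\mathcal X}|\sigma(g^m(x))-p^*(x)|\le\varepsilon:=\omega/K\quad\text{for all }m. \tag{1}$$
The panel has *net imperfection* at most $\omega_0$ if
$$\sup_{x\in\mathcal X}|\sigma(\bar g(x))-p^*(x)|\le\omega_0/K. \tag{2}$$
Since $\bar g(x)$ lies between the smallest and largest $g^m(x)$, we may always take $\omega_0\le\omega$, and we do. A panel is *balanced* if $\omega_0=0$.

We compare three kinds of feedback.

- **Signed labels:** the learner sees $(f_k^1,\dots,f_k^M)$.
- **Tallies:** the learner sees $S_k=\sum_m f_k^m$.
- **$w$-pseudonyms:** episodes are divided into consecutive windows of length $w$. The labels are listed in a hidden uniformly random order that is redrawn for each window.

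The case $w=1$ is equivalent to tallies.

### 3.2 Performance Metric

Let $V^\pi$ be the expectation of $p^*(x)$ when $\pi$ is compared with $\pi_0$. The regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\Big(\sup_\pi V^\pi-V^{\pi_k}\Big).$$
By (2), replacing $p^*$ with $\sigma(\bar g)$ changes the regret by at most $2\omega_0$.

The *$A$-action problem*, for $A\ge2$, has $H=1$, one state and actions $0,\dots,A$. The reference policy plays $0$. We write $\mathfrak R_{\rm tally}$ and $\mathfrak R_w$ for the minimax expected regret over all its instances satisfying (1) and (2). In these definitions the learner knows $\omega$ and $\omega_0$.

Each action has a vector $p\in[b,1-b]^M$ of label probabilities, whose entries differ by at most $2\varepsilon$. Its value under $\bar g$ is
$$\Phi(p)=\frac1M\sum_m\ell(p_m).$$
We also write $\mu_j(p;v)=\frac1M\sum_m(p_m-v)^j$.

## 4 Algorithm Design

### 4.1 Learning from Tallies

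The algorithm for the $A$-action problem has one parameter, an order $J\in\{1,\dots,M\}$.

**Step 1: Fit the generating function.** A tally satisfies
$$\mathbb E(1+u)^S=G_p(u):=\prod_m(1+p_mu).$$
From $n$ tallies of one action, form $\hat G(u)=\frac1n\sum_t(1+u)^{S_t}$. With $\rho=\frac14\sqrt{J/M}$, choose
$$\hat p\in\arg\min_{p'\in[0,1]^M}\ \sup_{u\in\mathbb C,\,|u|\le\rho}\big|\hat G(u)/G_{p'}(u)-1\big|. \tag{3}$$

**Step 2: Keep $J$ moments.** Let $v$ be the mean of $\hat p$, clipped to $[b,1-b]$. If $J<M$, estimate $\Phi(p)$ by
$$\hat\Phi=\sum_{j=0}^J\frac{\ell^{(j)}(v)}{j!}\,\mu_j(\hat p;v). \tag{4}$$
If $J=M$, use instead $\frac1M\log\big(\#\{t:S_t=M\}/\#\{t:S_t=0\}\big)$, or $0$ if either count vanishes. Clip the estimate to $[-B,B]$.

**Step 3: Act optimistically.** Take the median of these estimates over independent blocks, add a confidence width, and play the action with the largest index. Lemma 8 gives the details.

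### 4.2 Learning from Signed Labels

Here we allow general MDPs.

**Assumption 1.** The learner knows a finite class $\mathcal G$ of functions $\mathcal X\to[-B,B]$ such that each of $g^1,\dots,g^M,\bar g$ is within $1/K$ of a member in supremum norm. It also knows a finite class $\mathcal P$ containing $P^*$.

If the sources' rewards lie in a convex class, a $1/K$-cover of its reward differences serves as $\mathcal G$. The assumption always holds in the $A$-action problem.

Fix $\delta\in(0,1/4)$ and set
$$L=\log\frac{4B|\mathcal G|MK^2}{\delta},\qquad L_P=\log\frac{|\mathcal P|}\delta,\qquad \alpha=1+\frac L{b^2},\qquad \nu=\sqrt{\frac{2L}{b^2M}}.$$

**Step 1: Predict each source.** For each $m$, maintain the Bayesian posterior on $\mathcal G$ obtained from the uniform prior and the earlier labels of source $m$. Let $\hat p_k^m$ be the posterior mean of $\sigma(g(x_k))$.

**Step 2: Relabel, then average.** After observing the labels, compute
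$$z_k=\frac1M\sum_m\left[\ell(\hat p_k^m)+\frac{f_k^m-\hat p_k^m}{\hat p_k^m(1-\hat p_k^m)}\right]. \tag{5}$$
As an observation of $\bar g(x_k)$, this has bias quadratic in the prediction errors. Its cumulative bias will be $O(L)$ regardless of $\omega$.

**Step 3: Form confidence sets.** Let $\mathcal U=\{2^i/K:i=0,1,\dots\}\cap(0,2B]$. For $g,g'\in\mathcal G$ and $u\in\mathcal U$, define
$$s_t=\operatorname{sign}\big(g(x_t)-g'(x_t)\big)\,\mathbf 1\{|g(x_t)-g'(x_t)|>u\}.$$
The set $\mathcal G_k$ consists of those $g$ that satisfy, for all $g'$ and $u$,
$$\Big|\sum_{t<k}s_t\big(g(x_t)-z_t\big)\Big|\le\alpha+\nu\Big(\sum_{t<k}|s_t|\Big)^{1/2}. \tag{6}$$
The set $\mathcal P_k$ consists of the kernels whose log-likelihood on all earlier rollouts is within $2L_P$ of the maximum.

**Step 4: Plan optimistically.** Let $V(\pi,g,P)$ be the expectation of $\sigma(g(x))$ when $\pi$ and $\pi_0$ are run under $P$. Choose $(\pi_k,g_k,P_k)$ to maximize it over policies, $\mathcal G_k$ and $\mathcal P_k$. If $\mathcal G_k$ is empty, act arbitrarily. Like Shi et al., we assume an exact optimization oracle.

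## 5 Theoretical Results

Define
$$\Psi(c_1,c_2)=\omega_0+A+\sqrt{\frac{AK}M}+\max_{2\le j\le M}\min\left\{K(c_1\varepsilon)^j,\ \frac{\sqrt{AK}}M\Big(\frac{c_2M}j\Big)^{j/2}\right\},$$
where an empty maximum is zero.

### 5.1 A Lower Bound

**Theorem 1 (Lower bound for tallies).** In the $A$-action problem,
$$\mathfrak R_{\rm tally}\ge c\min\{K,\Psi(1/16,2)\}.$$
The part $c\min\{K,\omega_0+A+\sqrt{AK/M}\}$ also holds for signed labels and pseudonyms.

The proof is in Appendix A. The $j$th term has a simple interpretation. The $j$th central moment of the panel contributes about $\varepsilon^j$ to the average reward. From $n$ tallies, it can be estimated only to accuracy $M^{j/2-1}/\sqrt n$. A larger panel thus makes the mean easier to estimate, leaves the variance equally hard, and makes every higher moment harder.

### 5.2 A Counterexample: Larger Panels Can Be Much Worse

**Proposition 2.** Let $A=2$ and $\omega_0=0$.

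1. If $M\ge2$ and $\omega\ge K^{3/4}$, then $\mathfrak R_{\rm tally}\ge c\sqrt K$.
2. If $3\le M\le K$ and $\omega\ge K^{5/6}M^{1/6}$, then $\mathfrak R_{\rm tally}\ge c\sqrt{KM}$.
3. For fixed $\varepsilon>0$ and $M\ge2$, we have $\mathfrak R_{\rm tally}\ge c\,2^{M/2}\sqrt K/M$ for all large $K$.
4. For fixed $\varepsilon,a>0$ and $M\ge K^a$, we have $\mathfrak R_{\rm tally}=\Omega(K)$.

*Proof.* In Theorem 1, take $j=2$, $3$, $M$ and $2+\lceil1/a\rceil$, respectively. ∎

These bounds apply to every algorithm that uses only averaged labels. They are consistent with an upper bound of order $\sqrt{K/M}+\omega$. They limit how much of $\omega$ such an algorithm can avoid when the errors cancel.

### 5.3 Regret Upper Bounds

**Theorem 3 (Tallies).** For a suitable $J$ depending on $(K,M,A,\varepsilon,B)$, the algorithm of Section 4.1 satisfies
$$\mathbb E\,\mathrm{Reg}(K)\le C\log(AK)\,\min\{K,\Psi(C,C)\}.$$

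The proof is in Appendix B. If $\varepsilon\le K^{-a}$ for a fixed $a>0$, only boundedly many $j$ matter. Theorems 1 and 3 then match up to $O(\log(AK))$ and give the formula in the abstract. For fixed $M$, Theorem 3 also shows that exponential growth is the right order in Proposition 2(3).

For the next result, recall the eluder dimension of a class at scale $1/K$. It is the length of the longest sequence $x_1,x_2,\dots$ with the following property for some $\Delta\ge1/K$. For each $i$, two members $f,f'$ satisfy
$$\sum_{t<i}(f-f')^2(x_t)\le\Delta^2\qquad\text{and}\qquad|f-f'|(x_i)>\Delta.$$
Let $d\ge1$ bound this dimension for $\mathcal G$. Let $d_P\ge1$ bound it, for every step $h$, for the class of functions
$$e_{P,h}(s,a)=\mathrm{TV}\big(P_h(\cdot|s,a),P_h^*(\cdot|s,a)\big),\qquad P\in\mathcal P.$$

**Theorem 4 (Signed labels).** Under Assumption 1, with probability at least $1-4\delta$, the algorithm of Section 4.2 satisfies
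$$\mathrm{Reg}(K)\le2\omega_0+C\log K\left(\sqrt{\frac{dKL}M}+dL+H\sqrt{d_PKL_P}+Hd_PL_P\right).$$
It uses neither $\omega$ nor $\omega_0$. The last two terms are absent when $P^*$ is known.

The proof is in Appendix C. For bounded linear rewards of dimension $\tilde d$, both $d$ and $L$ are $\tilde O(\tilde d)$. With known transitions, the bound becomes
$$2\omega_0+\tilde O\big(\tilde d\sqrt{K/M}+\tilde d^2\big).$$
The corresponding bound of Shi et al. is $\tilde O(\tilde d\sqrt{K/M}+\tilde d\omega)$. Theirs does not require the sources to be linear, but it requires knowing $\omega$.

For two actions, balanced panels and $3\le M\le K$, Theorems 1, 3 and 4 give the following minimax rates, up to logarithmic factors.

| Individual budget | Tallies | Signed labels |
|---|---|---|
| $\omega\le K^{3/4}M^{-1/4}$ | $\sqrt{K/M}$ | $\sqrt{K/M}$ |
| $K^{3/4}M^{-1/4}\le\omega\le K^{3/4}$ | $\omega^2/K$ | $\sqrt{K/M}$ |
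| $K^{3/4}\le\omega\le K^{5/6}$ | $\sqrt K$ | $\sqrt{K/M}$ |
| $K^{5/6}\le\omega\le K^{5/6}M^{1/6}$ | $\omega^3/K^2$ | $\sqrt{K/M}$ |
| $\omega=\Theta(K)$ and $M=K^{\Omega(1)}$ | $K$ | $\sqrt{K/M}$ |

For example, take $\omega=K^{0.9}$. Enlarging the panel from $2$ to $K^{0.4}$ sources lowers the regret with signed labels from $K^{0.5}$ to $K^{0.3}$. It raises the regret with tallies from $K^{0.5}$ to $K^{0.7}$.

### 5.4 Expiring Pseudonyms

**Theorem 5 (Pseudonyms).** Let $A=2$ and $\omega_0=0$. For integers $w,i\ge1$ and $M\ge wi$,
$$c\min\big\{K\varepsilon^{w(i-1)+1},\sqrt{KM^{i-2}}\big\}\le\mathfrak R_w\le C\log K\,\big(1+K\varepsilon^{wi+1}+\sqrt{KM^{i-2}}\big),$$
where $c$ and $C$ depend only on $(B,w,i)$.

Consequently, fix $w$ and $a>0$. If $\varepsilon\le K^{-a}$ and $M\ge w(1+\lceil1/a\rceil)$, then
$$\mathfrak R_w=\tilde\Theta\Big(1+\sqrt{K/M}+\max_{i\ge2}\min\big\{K\varepsilon^{w(i-1)+1},\sqrt{KM^{i-2}}\big\}\Big).$$

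The proof is in Appendix D. Linking $w$ labels makes the first $w$ moments as easy to estimate as the mean. Each further group of $w$ moments costs another factor $\sqrt M$.

## 6 Conclusion and Future Work

For two actions and a balanced panel, tallies attain the rate $\sqrt{K/M}$ until $\omega$ reaches $K^{3/4}M^{-1/4}$. Beyond that point, keeping names saves a polynomial factor and can separate linear from sublinear regret.

Our upper bounds assume fixed source rewards and do not cover history-dependent deviations. Those for tallies and pseudonyms also assume finitely many actions and a known $\omega$. It remains open what tallies allow under function approximation when pairs never repeat, and whether the term $dL$ in Theorem 4 is necessary.

## Appendix A. Proof of Theorem 1

### A.1 Step 1: A Path of Panels

Fix $1\le j\le M$ and $\varepsilon\in(0,1]$. Set
$$p_0=0.85,\qquad \gamma=\varepsilon/20,\qquad \eta=2^{1-j}\gamma^j,\qquad r=\lfloor M/j\rfloor\ge M/(2j).$$
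Let $T_j$ be the Chebyshev polynomial of degree $j$. Then $Q(x)=\eta\,T_j((x-p_0)/\gamma)$ is monic.

For $\theta\in[0,2/3]$, the equation $Q(x)=\theta\eta$ has $j$ simple roots $q_1(\theta),\dots,q_j(\theta)$. They are smooth in $\theta$ and lie in $[p_0-\gamma,p_0+\gamma]\subset[0.8,0.9]$. Thus
$$\prod_{l=1}^j(x-q_l)=Q(x)-\theta\eta. \tag{7}$$

Let $p(\theta)$ contain $r$ copies of each root and $M-rj$ copies of $p_0$. We call the sources with probability $q_l$ *class $l$*. Take the true reward to be the average reward. The panel is then balanced, and it satisfies (1) because $2\gamma\le\varepsilon$.

Write $\Phi_\theta=\Phi(p(\theta))$. Evaluating (7) at $0$ and $1$ and differentiating gives
$$\partial_\theta\Phi_\theta=\frac{r\eta}M\left[\frac1{\prod_l(1-q_l)}-\frac{(-1)^j}{\prod_lq_l}\right]\ge\frac{3r\eta}{4M\prod_l(1-q_l)}, \tag{8}$$
where we used $q_l/(1-q_l)\ge4$. Since $1-q_l\le1/5$, the right side is at least $\frac3{4j}(\varepsilon/8)^j$. Using $2j\le2^j$,
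$$\Phi_{2/3}-\Phi_0\ge(\varepsilon/16)^j. \tag{9}$$

### A.2 Step 2: The Information in One Tally

Let $\mathsf P_\theta$ be the law of $S=\sum_mY_m$, where the $Y_m\sim\mathrm{Ber}(p_m(\theta))$ are independent. Let $I(\theta)$ be its Fisher information.

By (7), $\prod_l(1+q_lu)=(-u)^j(Q(-1/u)-\theta\eta)$. Therefore
$$\partial_\theta G_{p(\theta)}(u)=(-1)^{j-1}r\eta\,\frac{u^j\,G_{p(\theta)}(u)}{\prod_l(1+q_lu)}. \tag{10}$$

Put $\chi_m=(Y_m-p_m)/(p_m(1-p_m))$, so that $\mathbb E[\chi_m(1+u)^{Y_m}]=u$. Let $X_l$ be the average of $\chi_m$ over class $l$, and define
$$W=(-1)^{j-1}r\eta\prod_{l=1}^jX_l.$$
Expanding the product shows that $\mathbb E[W(1+u)^S]$ equals (10). Comparing coefficients gives $\partial_\theta\mathsf P_\theta(s)=\mathbb E[W\mathbf 1\{S=s\}]$. Hence the score of $S$ is $\mathbb E[W\mid S]$.

The $X_l$ are independent and centered, with variances $1/(rq_l(1-q_l))$. So
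$$I(\theta)\le\mathbb EW^2=\frac{\eta^2r^{2-j}}{\prod_lq_l(1-q_l)}.$$
Combining this with (8) and $4r\ge2M/j$ yields
$$\partial_\theta\Phi_\theta\ge\Lambda\sqrt{I(\theta)},\qquad\Lambda=\frac3{4M}\Big(\frac{2M}j\Big)^{j/2}. \tag{11}$$

Given $0<\Delta\le(\varepsilon/16)^j$, use (9) to choose $\theta$ with $\Phi_\theta-\Phi_0=\Delta$. We have $\|\partial_\theta\sqrt{\mathsf P_\theta}\|_2=\sqrt{I(\theta)}/2$. Integrating (11) therefore gives $\|\sqrt{\mathsf P_\theta}-\sqrt{\mathsf P_0}\|_2\le\Delta/(2\Lambda)$.

This Hellinger distance bounds total variation, and its square is subadditive over products. Thus
$$\mathrm{TV}(\mathsf P_0^{\otimes n},\mathsf P_\theta^{\otimes n})\le\frac{\sqrt n\,\Delta}{2\Lambda}. \tag{12}$$

### A.3 Step 3: From Testing to Regret

Take $\Delta=\min\{(\varepsilon/16)^j,\frac\Lambda4\sqrt{A/K}\}$ and the corresponding $\theta$. In the null instance, actions $1,\dots,A$ all have panel $p(0)$. Let $N_a$ count the plays of action $a$.

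Some $a\ge1$ has $\mathbb E_0N_a\le K/A$. With $n=\lfloor3K/(2A)\rfloor$, Markov's inequality gives $\Pr_0(N_a\le n)\ge1/3$.

In the alternative instance, replace the panel of $a$ by $p(\theta)$. Draw each action's tallies in advance. The event $\{N_a\le n\}$ depends on the tallies of $a$ only through the first $n$. By (12), its probability changes by at most $\sqrt{3/2}/8<1/6$.

So in the alternative, with probability at least $1/6$, other actions are played at least $K/4$ times. Each such play costs at least $0.09\Delta$, because $\sigma'\ge0.09$ on $[\ell(0.8),\ell(0.9)]$ and action $0$ is worse still. The expected regret is at least $cK\Delta$. For $j\ge2$, this is the $j$th term of $\Psi(1/16,2)$ up to a constant.

### A.4 Step 4: The Remaining Terms

For $j=1$, all sources in the construction are identical and exact. We may therefore run it with $\varepsilon=1$, whatever the actual budget. This gives $c\min\{K,\sqrt{AK/M}\}$.

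Next, let exact sources give probability $0.8$ to every action $a\ge1$. With probability at least $1/2$, some fixed action goes unplayed during the first $\min\{K,\lfloor A/2\rfloor\}$ episodes. Raising its probability to $0.9$ does not change the probability of this event. This gives $c\min\{K,A\}$.

Finally, following Shi et al., let all sources use probability $0.85$ on actions $1,\dots,A$. Raise the true probability of either action $1$ or action $2$ by $\min\{\omega_0/K,0.05\}$. The two instances produce identical feedback, so one of them has regret at least $c\omega_0$.

All three constructions use identical sources, for which the tally is a sufficient statistic. They therefore apply to every feedback model. Taking the largest of the lower bounds proves the theorem. ∎

## Appendix B. Proof of Theorem 3

### B.1 Step A: Moments from Tallies

**Lemma 6.** Let $p\in[0,1]^M$, $1\le J\le M$, and $\kappa=8e^{J/8}/\sqrt n\le1/2$. With probability at least $3/4$, the estimator (3) satisfies, for all $j\ge1$ and $v\in[0,1]$,
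$$|\mu_j(\hat p;v)-\mu_j(p;v)|\le\frac{4\kappa j}M\Big(\frac{64M}J\Big)^{j/2}.$$

*Proof.* For $|u|\le2\rho\le1/2$,
$$\frac{\mathbb E|1+u|^{2S}}{|G_p(u)|^2}=\prod_m\left(1+\frac{p_m(1-p_m)|u|^2}{|1+p_mu|^2}\right)\le(1+|u|^2)^M\le e^{J/4}.$$
The function $F=\hat G/G_p-1$ is analytic on $|u|<1$ and has mean zero. It therefore satisfies $\mathbb E|F(u)|\le e^{J/8}/\sqrt n$ on $|u|=2\rho$.

By Cauchy's formula, $\sup_{|u|\le\rho}|F|$ is at most twice the average of $|F|$ on that circle. By Markov's inequality, this supremum is at most $\kappa$ with probability at least $3/4$. On this event, the minimum in (3) is also at most $\kappa$.

On $|u|\le\rho$, using principal logarithms,
$$D(u):=\sum_m\big[\log(1+\hat p_mu)-\log(1+p_mu)\big]=\log\frac{\hat G(u)}{G_p(u)}-\log\frac{\hat G(u)}{G_{\hat p}(u)}.$$
Indeed, both sides are analytic, vanish at $0$, and have the same exponential. Hence $|D|\le4\kappa$.

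Substitute $u=\zeta/(1-v\zeta)$, which maps $|\zeta|\le\rho/2$ into $|u|\le\rho$. Since $1+p_mu=(1+(p_m-v)\zeta)/(1-v\zeta)$,
$$D=M\sum_{j\ge1}\frac{(-1)^{j-1}}j\big(\mu_j(\hat p;v)-\mu_j(p;v)\big)\zeta^j.$$
Cauchy's coefficient bound on $|\zeta|=\rho/2$ finishes the proof. ∎

### B.2 Step B: Estimating the Average Reward

**Lemma 7.** For $n\ge400$, with probability at least $3/4$,
$$|\hat\Phi-\Phi(p)|\le(C\varepsilon)^{J+1}\mathbf 1\{J<M\}+\frac{(CM/J)^{J/2}}{M\sqrt n}.$$

*Proof.* Suppose first that $J<M$. Put $y=(8/b)\sqrt{M/J}\ge16$ and $E=16\kappa y^J/M$, where $\kappa=8e^{J/8}/\sqrt n$. If $E>1$, clipping bounds the error by $2BE$.

Now assume $E\le1$. Then $\kappa\le1/2$. For $J=1$ this follows from $n\ge400$, and for $J\ge2$ from $y^J/M\ge16^J/J\ge1$. So Lemma 6 applies.

On $[b,1-b]$ we have $|\ell^{(j)}|/j!\le2/(jb^j)$. Replacing $\hat p$ by $p$ in the moments in (4) therefore changes the sum by at most
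$$\frac{8\kappa}M\sum_{j=1}^Jy^j\le E.$$
Lemma 6 with $j=1$ also gives $|p_m-v|\le2\varepsilon+bE/2$. The Taylor remainder is thus at most
$$(2\varepsilon/b+E/2)^{J+1}\le(4\varepsilon/b)^{J+1}+E.$$
In both cases the error is at most $(4\varepsilon/b)^{J+1}+2BE$, which has the claimed form.

For $J=M$, we have $\Pr(S=M)/\Pr(S=0)=e^{M\Phi(p)}$, and both probabilities are at least $b^M$. Put $\kappa'=\sqrt{8/(nb^M)}$. By Chebyshev's inequality, both empirical frequencies have relative error at most $\kappa'$ with probability at least $3/4$.

If $\kappa'\le1/2$, the estimation error is then at most $4\kappa'/M$. Otherwise it is at most $2B\le4B\,2^M\kappa'/M$. Both are at most $C^{M/2}/(M\sqrt n)$. ∎

### B.3 Step C: From Estimation to Regret

**Lemma 8.** Suppose that for every $n\ge n_0$, the value $\Phi$ of any action can be estimated from $n$ observations to within $\beta+s/\sqrt n$, with probability at least $3/4$. Then an index policy has expected regret at most
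$$2\omega_0+C\log(AK)\big(K\beta+s\sqrt{AK}+n_0A\big).$$

*Proof.* Let $\lambda=\lceil16\log((A+1)K)\rceil$. First play each action $n_0\lambda$ times, stopping if the episodes run out. For an action with $n$ observations, take the median of the estimates from $\lambda$ disjoint blocks of size $\lfloor n/\lambda\rfloor$. Its index is this median plus $s\sqrt{2\lambda/n}$.

By Hoeffding's inequality, the median has error above $\beta+s\sqrt{2\lambda/n}$ with probability at most $e^{-\lambda/8}$. By a union bound, this happens for some action and some $n$ with probability at most $1/K$.

Otherwise, an action chosen after $n$ plays has a gap in $\Phi$ of at most $2\beta+2s\sqrt{2\lambda/n}$. The sum of $n^{-1/2}$ over these plays is at most $2\sqrt{(A+1)K}$. The claim follows from (2) and the fact that $\sigma$ is Lipschitz. ∎

### B.4 Conclusion

Let $u_j=K(C\varepsilon)^j$ and $v_j=\sqrt{AK}(CM/j)^{j/2}/M$. Lemmas 7 and 8 bound the expected regret by
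$$2\omega_0+C\log(AK)\big(A+v_J+u_{J+1}\mathbf 1\{J<M\}\big).$$
Choose $J$ as the largest $j\in\{2,\dots,M\}$ with $v_j\le u_j$, or $J=1$ if there is none.

If $J\ge2$, then $v_J=\min\{u_J,v_J\}$. If $J=1$, then $v_J=O(\sqrt{AK/M})$. If $J<M$, then $u_{J+1}=\min\{u_{J+1},v_{J+1}\}$. Every term is therefore $O(\Psi(C,C))$, and the regret never exceeds $K$. ∎

## Appendix C. Proof of Theorem 4

### C.1 Two Standard Lemmas

**Lemma 9.** Let $Y_t$ have conditional density $p_t$, and let $q_t$ be a predictable density. With probability at least $1-\delta'$, for all $n$,
$$\sum_{t\le n}\mathrm{TV}(p_t,q_t)^2\le\sum_{t\le n}\log\frac{p_t(Y_t)}{q_t(Y_t)}+2\log\frac1{\delta'}.$$

*Proof.* We have $\int\sqrt{p_tq_t}\le\sqrt{1-\mathrm{TV}(p_t,q_t)^2}\le e^{-\mathrm{TV}(p_t,q_t)^2/2}$. Hence the running product of $\sqrt{q_t(Y_t)/p_t(Y_t)}\,e^{\mathrm{TV}(p_t,q_t)^2/2}$ is a nonnegative supermartingale. Apply Ville's inequality. ∎

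**Lemma 10.** Let $f^\circ,f_1,\dots,f_K$ belong to a class of eluder dimension at most $d$ at scale $1/K$. Suppose $e_k:=|f_k-f^\circ|\le D$, where $D\ge1$. Suppose also that, for some $\alpha'\ge1$ and $\beta\ge0$,
$$\#\{t<k:e_k(x_t)>u\}\le\alpha'/u+\beta/u^2\qquad\text{for all }k\text{ and }u\ge1/K.$$
Then
$$\sum_ke_k(x_k)\le1+dD+3d\alpha'\log(KD)+2\sqrt{2dK\beta\log(KD)}.$$

*Proof.* Fix $\Delta\in[1/K,D]$. Integrating the hypothesis against $2u\,du$, and bounding the count by $K$ for $u<1/K$, gives
$$\sum_{t<k}\min\{e_k(x_t)^2,\Delta^2\}\le3\alpha'\Delta+2\beta\log(KD). \tag{13}$$

Process in order the episodes $k$ with $e_k(x_k)>\Delta$. Place each in the first bucket whose current members satisfy $\sum_te_k(x_t)^2\le\Delta^2$, opening a new bucket if needed.

Each bucket is an eluder sequence, so it has at most $d$ members. Each bucket that $k$ skips contributes at least $\Delta^2$ to the left side of (13). The number of these episodes is therefore at most
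$$d\big(1+3\alpha'/\Delta+2\beta\log(KD)/\Delta^2\big).$$
It is also at most $K$. Integrate over $\Delta$, using $\int_0^\infty\min\{K,a/\Delta^2\}\,d\Delta=2\sqrt{aK}$. ∎

### C.2 Step A: The Relabeled Stream

Fix $m$ and write $p_k^m=\sigma(g^m(x_k))$. The product of the Bayesian predictive probabilities of the labels equals their average likelihood over $\mathcal G$. Since $\log\sigma$ is $1$-Lipschitz, Assumption 1 makes this at least $1/(e|\mathcal G|)$ times their true likelihood.

Apply Lemma 9 with $\delta'=\delta/M$. With probability at least $1-\delta$, for all $m$,
$$\sum_k(\hat p_k^m-p_k^m)^2\le1+\log|\mathcal G|+2\log(M/\delta)\le2L.$$

Decompose (5) as $z_k=\bar g(x_k)+\beta_k+\xi_k$, where
$$\xi_k=\frac1M\sum_m\ell'(\hat p_k^m)(f_k^m-p_k^m).$$
Then $\beta_k$ is an average of first-order Taylor remainders of $\ell$. Since $|\ell''|\le b^{-2}$ on $[b,1-b]$,
$$\sum_k|\beta_k|\le L/b^2. \tag{14}$$

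Also $\ell'\le2/b$ on that interval. Conditional independence of the labels and Hoeffding's lemma give
$$\mathbb E\big[e^{\lambda\xi_k}\mid\text{past},x_k\big]\le e^{\lambda^2/(2b^2M)}\qquad\text{for all }\lambda\in\mathbb R. \tag{15}$$

### C.3 Step B: Comparison Confidence Sets

Fix $g^\circ\in\mathcal G$ within $1/K$ of $\bar g$. The signs $s_t$ of a test $(g^\circ,g',u)$ are determined by $x_t$.

For each $n\le K$, apply Ville's inequality to the exponential supermartingale from (15), with $\lambda=\pm\sqrt{2b^2ML/n}$. Except with probability $2e^{-L}$, we have $|\sum_{t<k}s_t\xi_t|\le\nu\sqrt n$ whenever $\sum_{t<k}|s_t|=n$.

Since $|\mathcal U|\le2BK$, the union over $(g',u,n)$ has probability at most $\delta$. Together with (14), this shows that $g^\circ\in\mathcal G_k$ for all $k$.

Both $g_k$ and $g^\circ$ pass (6) against each other, with opposite signs. For $u\in\mathcal U$, the count $n=\#\{t<k:|g_k-g^\circ|(x_t)>u\}$ thus satisfies
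$$nu\le2\alpha+2\nu\sqrt n,\qquad\text{so}\qquad n\le4\alpha/u+16\nu^2/u^2.$$
Rounding a general $u$ down to the grid verifies Lemma 10 with $\alpha'=8\alpha$, $\beta=64\nu^2$ and $D=2B$. Hence
$$\sum_k|g_k-g^\circ|(x_k)\le C\log K\big(\sqrt{dKL/M}+dL\big). \tag{16}$$

### C.4 Step C: Transition Confidence Sets

Apply Lemma 9 to the observed transitions, for each $P\in\mathcal P$, with $\delta'=\delta/|\mathcal P|$. All these inequalities hold together with probability at least $1-\delta$.

Their left sides are nonnegative, so $P^*\in\mathcal P_k$. For $P\in\mathcal P_k$, they also bound the sum of $e_{P,h}^2$ over all earlier transitions by $4L_P$.

Now use Lemma 10 with $f^\circ=e_{P^*,h}=0$, $\alpha'=D=1$ and $\beta=4L_P$. Apply it separately to each step of each of the two rollouts. Let $E_k$ be the sum of $e_{P_k,h}$ along both rollouts of episode $k$. Then
$$\sum_kE_k\le CH\log K\big(\sqrt{d_PKL_P}+d_P\big). \tag{17}$$

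### C.5 Conclusion

For every $\pi$, we have $|V^\pi-V(\pi,g^\circ,P^*)|\le(\omega_0+1/4)/K$. Optimism therefore gives
$$\mathrm{Reg}(K)\le2\omega_0+\tfrac12+\sum_k\big[V(\pi_k,g_k,P_k)-V(\pi_k,g^\circ,P^*)\big].$$

Couple the rollouts under $P_k$ and $P^*$ until their first differing transition. This bounds the $k$th bracket by $\mathbb E_kU_k$, where
$$U_k=\tfrac14|g_k-g^\circ|(x_k)+E_k$$
and $\mathbb E_k$ is expectation under $P^*$ given the past.

We have $0\le U_k\le D_0:=B+2H$, so $\mathbb E_ke^{-U_k/D_0}\le e^{-\mathbb E_kU_k/(2D_0)}$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_k\mathbb E_kU_k\le2\sum_kU_k+2D_0\log(1/\delta).$$
Substituting (16) and (17) proves the bound, with total failure probability at most $4\delta$. If $P^*$ is known, then $E_k=0$ and we may take $D_0=B$. ∎

## Appendix D. Proof of Theorem 5

### D.1 The Lower Bound

Assume $\varepsilon>0$, since otherwise there is nothing to prove. Use the path of Appendix A.1 with $j=w(i-1)+1$. Let each source produce $w$ labels. Let $\mathsf P_\theta$ now be the law of the unordered collection of these $M$ strings.

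For formal variables $Z_y$, define
$$\varphi(x)=\sum_{y\in\{0,1\}^w}x^{|y|}(1-x)^{w-|y|}Z_y.$$
The generating polynomial of $\mathsf P_\theta$ is $G=\prod_m\varphi(p_m(\theta))$.

By (7), $\partial_\theta q_l=\eta/\prod_{l'\ne l}(q_l-q_{l'})$. In divided-difference notation, this gives
$$\partial_\theta G=r\eta\,G\cdot[q_1,\dots,q_j]\,(\varphi'/\varphi).$$

The Leibniz rule for divided differences states that
$$[q_1,\dots,q_j](FF_1)=\sum_l[q_1,\dots,q_l]F\cdot[q_l,\dots,q_j]F_1.$$
Apply it to $\varphi'\cdot(1/\varphi)$, and then repeatedly to $\varphi\cdot(1/\varphi)=1$. The result is
$$[q_1,\dots,q_j]\frac{\varphi'}\varphi=\sum_{s\ge1}\ \sum_{1\le l_1<\dots<l_s=j}(-1)^{s-1}\prod_{t=1}^s\frac{\psi_t}{\varphi(q_{l_t})}, \tag{18}$$
where $\psi_1=[q_1,\dots,q_{l_1}]\varphi'$ and $\psi_t=[q_{l_{t-1}},\dots,q_{l_t}]\varphi$ for $t\ge2$.

Since $\varphi$ has degree at most $w$ in $x$, a term vanishes unless $l_1\le w$ and every $l_t-l_{t-1}\le w$. Every nonzero term therefore has $s\ge\lceil j/w\rceil=i$.

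Fix a nonzero term. Each $\psi_t$ is a linear form in $Z$ with coefficients bounded in terms of $w$. These coefficients sum to zero, because $\varphi\equiv1$ when all $Z_y=1$.

Let $\chi_t(y)$ be the coefficient of $Z_y$ in $\psi_t$ divided by its coefficient in $\varphi(q_{l_t})$. The denominator is at least $10^{-w}$. For a string $Y$ from class $l_t$, the variable $\chi_t(Y)$ is bounded and centered, and $\mathbb E[\chi_t(Y)Z_Y]=\psi_t$.

Let $X_t$ be the average of $\chi_t(Y^m)$ over that class. The classes $l_1,\dots,l_s$ are distinct, so
$$\mathbb E\Big[\prod_tX_t\prod_mZ_{Y^m}\Big]=G\prod_t\frac{\psi_t}{\varphi(q_{l_t})},\qquad\Big\|\prod_tX_t\Big\|_2\le Cr^{-i/2}.$$

There are fewer than $2^j$ terms in (18). As in Appendix A.2, the score is thus a conditional expectation of a variable of norm at most $Cr\eta\,r^{-i/2}$. By (8), inequalities (11) and (12) hold with $\Lambda=cM^{i/2-1}$.

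Take $\Delta=\min\{(\varepsilon/16)^j,\Lambda/\sqrt K\}$. Give action $1$ identical exact sources with log-odds $\Phi_0+\Delta/2$. Give action $2$ either the panel $p(0)$ or the panel $p(\theta)$ with $\Phi_\theta=\Phi_0+\Delta$.

One draw from $\mathsf P_0$ or $\mathsf P_\theta$ suffices to simulate a window, even under adaptive play. Order its strings uniformly and reveal one coordinate at each play of action $2$. The labels on the other actions can be generated independently.

By (12), the two interactions are within total variation $1/2$. Hence in one instance, with probability at least $1/4$, suboptimal actions are played at least $K/2$ times. Each costs at least $0.09\Delta/2$, which proves the lower bound.

### D.2 The Upper Bound

Play a single action throughout each window. Given $\psi:\{0,\dots,w\}\to[0,1]$, toss a coin of bias $\psi(s)$ for each pseudonym with $s$ positive labels. The number of heads is a tally with parameters $(F_\psi(p_m))_m$, where
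$$F_\psi(x)=\sum_s\psi(s)\binom wsx^s(1-x)^{w-s}.$$

We claim that the powers $F_\psi^i$ span the polynomials of degree at most $wi$. The polynomials $F_\psi$ contain an open set of polynomials of degree at most $w$. A linear functional that annihilates all $F_\psi^i$ therefore annihilates the $i$th power of every such polynomial. By polarization, it annihilates every product of $i$ of them. These products include all monomials of degree at most $wi$, which proves the claim.

Fix a basis of such powers. Lemma 6, with $J=j=i$ and $v=0$, estimates the panel average of each basis element from $n\ge C$ windows. The error is at most $CE$, where $E=M^{i/2-1}/\sqrt n$. Taking medians over a constant number of blocks makes all these estimates valid together with probability at least $3/4$.

We thus obtain every moment of $p$ of order at most $wi$ to within $CE$. Use these estimates in the Taylor formula (4) of order $wi$, centered at the clipped estimated mean. The error is at most
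$$CE+C(\varepsilon+E)^{wi+1}.$$
For $E\le1$ this is at most $C(E+\varepsilon^{wi+1})$, and for $E>1$ the same bound follows from clipping. Lemma 8, applied with windows as rounds, gives the upper bound. An incomplete last window costs at most $w$.

### D.3 Conclusion

Let $i_{\max}=1+\lceil1/a\rceil$. Choose the largest $i\in\{2,\dots,i_{\max}\}$ with $\sqrt{KM^{i-2}}\le K\varepsilon^{w(i-1)+1}$, or $i=1$ if there is none.

The term $\sqrt{KM^{i-2}}$ in the upper bound is then either $\sqrt{K/M}$ or the $i$th minimum in the theorem. The term $K\varepsilon^{wi+1}$ is the next minimum if $i<i_{\max}$, and is at most $1$ otherwise. All minima beyond $i_{\max}$ are also at most $1$. Appendix D.1 and Theorem 1 give matching lower bounds for every term. ∎
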